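# The Range of Validity of the Equivalent Kernel for Kriging under Monotone Spectral Densities

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Kriging recovers a curve or surface from noisy measurements by a weighted average, with weights that solve a large linear system. A common way to understand these weights is to pretend that the observations fill all of space. The system then becomes a convolution equation, and its solution is called the equivalent kernel. Furrer, Nychka and Piret (manuscript) develop this approximation for the Matérn model on an interval and expect it to carry over to other covariances and to higher dimensions. Their basic identity contains an integral over the region without data, which their argument leaves open. We ask for which covariances this region can be ignored, and we answer the question in every dimension for bounded, positive, radially nonincreasing spectral densities.

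The observations are

$$y_i=g(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where the locations $x_i\in\mathbb R^d$ have empirical distribution $F_n$. The errors have mean zero and variance $\sigma^2>0$, and are uncorrelated with each other and with $g$. The field $g$ has mean zero and covariance

$$k(x,x')=\int e^{i\omega\cdot(x-x')}S(|\omega|)\,d\bar\omega,\qquad d\bar\omega=(2\pi)^{-d}d\omega .$$

**Throughout, $S:[0,\infty)\to(0,\infty)$ is nonincreasing and $k(x,x)<\infty$.** With $\lambda=\sigma^2/n$, the Kriging estimator and its mean squared error given the locations are

$$\hat g(x)=\frac1n\sum_{i=1}^n w(x,x_i)y_i,\qquad \mathcal E\big[(\hat g(x)-g(x))^2\big]=\lambda\,w(x,x), \tag{1}$$

for a weight function $w$ described in Section 2. If the locations have limiting density $p$, the equivalent kernel at $x$ is

$$G^x_\lambda(y)=\int e^{i\omega\cdot(y-x)}\frac{S(|\omega|)}{p(x)S(|\omega|)+\lambda}\,d\bar\omega . \tag{2}$$

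For smoothing splines, approximations of this kind were established by Silverman (1984) and Nychka (1995). Sollich and Williams (2005) used (2) for other stationary covariances, notably the Gaussian one. The closest rigorous result known to us is that of Pauwels, Bach and Vert (2018). With $F_n$ replaced by its limit, they prove $w(x,x)\sim G_\lambda^x(x)$ under a decay hypothesis on the equivalent kernel. They verify the hypothesis for spectral densities that are negative powers of elliptic polynomials, and they conjecture that the conclusion fails for the Gaussian covariance.

The threshold found below is foreshadowed by Widom (1964). Under regularity assumptions he showed that the eigenvalues of a covariance operator on an interval follow three different laws, according as $S$ decays more slowly than, like, or faster than an exponential. Eigenvalues, however, describe only the integrated error, and not the weights or the error at a given point.

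Our criterion involves the variance carried by high frequencies,

$$T(r)=\int_{|\omega|>r}S(|\omega|)\,d\bar\omega .$$

For random locations the main result reads as follows.

**Theorem 1.1.** *Let $S$ be as above, with $T(r)=O(r^{-\varepsilon})$ for some $\varepsilon>0$. Let the locations be drawn independently from a bounded density $p$ with bounded support, and let $p$ be continuous and positive at $x$. Then, with probability one,*

$$\mathcal E\big[(\hat g(x)-g(x))^2\big]\sim\lambda\,G^x_\lambda(x)\quad(n\to\infty)\qquad\text{if and only if}\qquad\lim_{r\to\infty}\frac{\log T(r)}{r}=0 .$$

No smoothness or regular variation of $S$ is assumed. The criterion does not involve $x$, so the approximation holds at all such points or at none. When it fails, it understates the error along a sequence of sample sizes, however far $x$ lies from the edge of the data.

Section 3 gives the result for deterministic locations and for the weights themselves. It also gives an explicit nonasymptotic bound on the effect of the unobserved region. Finally, for exponentially decaying $S$ on an interval, it identifies the kernel that replaces (2).

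## 2 Penalized Least Squares and Frequency Bands

This section expresses $w$ as a reproducing kernel and introduces the shifted penalties used in the proofs. We take $S$ right continuous and write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$. The *spectrum* of a function is the support of its Fourier transform $\mathcal F(f)(\omega)=\int e^{-i\omega\cdot y}f(y)\,dy$.

**Definition 2.1 (Penalties and shifts).** *For a nondecreasing, right continuous $\mu:[0,\infty)\to[0,\infty)$ and $b\in\mathbb R$, let*

$$\mathcal P_\mu(f)=\int\mu(|\omega|)\,|\mathcal F(f)|^2\,d\bar\omega,\qquad N(\mu)=\int\frac{d\bar\omega}{1+\mu(|\omega|)},\qquad \mu_b(r)=\mu\big(\max(r-b,0)\big).$$

Suppose $N(\mu)<\infty$. Fourier inversion and the Cauchy–Schwarz inequality give

$$u(y)^2\le N(\mu)\big(\|u\|^2+\mathcal P_\mu(u)\big). \tag{3}$$

By monotonicity there is a measure $\rho$ on $(0,\infty)$, of mass at most one, with

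$$\frac1{1+\mu(r)}=\rho\big((r,\infty)\big). \tag{4}$$

Let $c_d$ be the $d\bar\omega$-measure of the unit ball, so that $c_1=1/\pi$. Then $N(\mu_b)=c_d\int\max(r+b,0)^d\,d\rho(r)$, and Minkowski's inequality yields

$$\big|N(\mu_b)^{1/d}-N(\mu)^{1/d}\big|\le c_d^{1/d}\,|b| . \tag{5}$$

From now on

$$m=\lambda/S,\qquad N=N(m),\qquad L=\log(1/\lambda).$$

Since $S>0$, we have $N\to\infty$ as $\lambda\to0$. Let $\mathcal H$ be the space of real functions $f\in L^2$ with $\mathcal P_m(f)<\infty$. The Kriging estimator minimizes $\frac1n\sum_i(y_i-f(x_i))^2+\mathcal P_m(f)$ over $\mathcal H$, and (1) holds with $w$ the reproducing kernel for the norm

$$\|f\|_n^2=\int f^2\,dF_n+\mathcal P_m(f).$$

In particular $w(x,x)=\sup_{f\ne0}f(x)^2/\|f\|_n^2$.

In the same way, $G^x_\lambda$ represents evaluation at $x$ for the squared norm $p(x)\|f\|^2+\mathcal P_m(f)$. For fixed $p(x)>0$, the value $G_\lambda^x(x)$ lies between two constant multiples of $N$. We write $G_\lambda(x,y)$ for (2) with $p(x)=1$, so $G_\lambda(x,x)=N$.

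## 3 Theorems

The first theorem isolates the effect of the unobserved region. For an open set $D\ne\mathbb R^d$, let $w_D$ be the reproducing kernel for $\int_Df^2+\mathcal P_m(f)$, and let $\delta(x)$ be the distance from $x$ to the complement of $D$.

**Theorem 3.1 (Boundary Bound).** *For every $\lambda>0$ the kernel $w_D-G_\lambda$ is nonnegative definite, and for $x\in D$*

$$N^{1/d}\le w_D(x,x)^{1/d}\le N^{1/d}+\frac{c_d^{1/d}}{\delta(x)}\operatorname{arsinh}\sqrt{S(0)/\lambda}.$$

*In particular, for $d=1$ and $x,y\in D$,*

$$|w_D(x,y)-G_\lambda(x,y)|\le\frac{\operatorname{arsinh}\sqrt{S(0)/\lambda}}{\pi\sqrt{\delta(x)\delta(y)}} . \tag{6}$$

Proof: See Section 4.1. □

The bound (6) depends on the covariance only through $S(0)$. Its order $\log(1/\lambda)$ is attained, by Theorem 3.6.

**Assumption 3.2 (Rate of infill).** *The measures $F_n$ and $F$ are supported in a fixed bounded set, and $F$ has a bounded density $p$. There are $h=h_n>0$ such that*

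$$h\,(N^{1/d}+\log n)\to0,\qquad \max_\Delta|F_n(\Delta)-F(\Delta)|=o(h^d),$$

*where $\Delta$ runs over the half-open cells of the lattice $h\mathbb Z^d$.*

**Remark 3.3.** Given the conditions on the supports and on $p$, the rate condition holds in each of the following cases.

1. $d=1$ and $D_n(N+\log n)\to0$, where $D_n$ is the supremum distance between the distribution functions. For the Matérn model this says $D_nn^{1/(2\nu+1)}\to0$.
2. Almost surely in the setting of Theorem 1.1. There $N\le\inf_r\{c_dr^d+T(r)/\lambda\}=O(n^{d/(d+\varepsilon)})$. Take $h^d=(\log n)^2/n$ and apply Bernstein's inequality and the Borel–Cantelli lemma to the $O(n)$ cell counts. Hence Theorem 1.1 follows from Theorem 3.4.
3. $F_n=F$. This is allowed because the proofs never use that $F_n$ is discrete.

**Theorem 3.4 (Approximation).** *Under Assumption 3.2, let $p$ be continuous and positive at $x$. Then $\liminf w(x,x)/G^x_\lambda(x)\ge1$, and the following are equivalent.*

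*(a) $\sup_{y\in Q}|w(x,y)-G^x_\lambda(y)|=o(N)$ for some neighborhood $Q$ of $x$.*

*(b) $w(x,x)/G^x_\lambda(x)\to1$.*

*(c) $r^{-1}\log T(r)\to0$ as $r\to\infty$.*

*When these hold, also $\int\big(w(x,y)-G_\lambda^x(y)\big)^2dF_n(y)=o(N)$.*

Proof: See Sections 4.3 and 4.4. □

**Remark 3.5.** Condition (c) holds for all Matérn models. It also holds for $S(r)=\exp(-r/\log(e+r))$, although on the line this process can be predicted without error from its past.

Condition (c) fails for the Gaussian covariance. With $F_n=F$, this confirms the conjecture of Pauwels, Bach and Vert for bounded densities of bounded support, at every point where the density is continuous and positive.

Failure does not require a smooth field. Take $d=1$, $r_0=0$, $r_{j+1}=e^{r_j}$, and $S=r_{j+1}^{-2}$ on $[r_j,r_{j+1})$. Then $g$ is not mean square differentiable, but $T(r_j)=O(e^{-r_j})$.

For the last theorem, let $\operatorname{AGM}$ denote the arithmetic–geometric mean and put

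$$\gamma_\ell(x)=\frac{\operatorname{AGM}\big(\cosh\frac{\pi}{2\ell},\ \sinh\frac{\pi}{2\ell}\big)}{\sqrt{\sinh\frac{\pi x}{\ell}\,\sinh\frac{\pi(1-x)}{\ell}}},\qquad 0<x<1 .$$

The denominator is at most $\sinh\frac{\pi}{2\ell}$, so $\gamma_\ell>1$.

**Theorem 3.6 (Exponential Spectrum).** *Let $d=1$ and $r^{-1}\log S(r)\to-\ell$ with $0<\ell<\infty$. Suppose that Assumption 3.2 holds, that $F_n$ and $F$ are supported in $[0,1]$, and that $p$ is continuous and positive on $(0,1)$. Then for $x\in(0,1)$, uniformly for $y$ in compact subsets of $(0,1)$,*

$$w(x,y)=\frac{\sin\big(\ell^{-1}\gamma_\ell(x)\,(y-x)\log n\big)}{\pi\,p(x)\,(y-x)}+o(\log n).$$

*In particular, $w(x,x)/G_\lambda^x(x)\to\gamma_\ell(x)$.*

Proof: See Section 4.5. □

An example is the Cauchy covariance $k(x,x')=(1+|x-x'|^2/\ell^2)^{-1}$. The correction $\gamma_\ell(x)$ depends on the position of $x$ in the interval but not on the density of the locations.

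## 4 Technical Part

All cubes are closed and parallel to the axes. We write $Q\Subset Q^*$ if $Q$ lies in the interior of $Q^*$.

### 4.1 Proof of the Boundary Bound

The main tool is that multiplication by a band-limited window costs only a shift of the penalty, with no constant factor.

**Lemma 4.1.** *Let $|\phi|\le1$, and let $\phi$ have spectrum in $\{|\omega|\le b\}$. Then $\mathcal P_{\mu_b}(\phi f)\le\mathcal P_\mu(f)$ for all $f\in L^2$ and all $\mu$ as in Definition 2.1.*

Proof:
Let $\Pi_r$ be the projection onto the frequencies $|\omega|>r$. The function $\phi\,(f-\Pi_rf)$ has spectrum in $\{|\omega|\le r+b\}$. Hence

$$\|\Pi_{r+b}(\phi f)\|=\|\Pi_{r+b}(\phi\,\Pi_rf)\|\le\|\Pi_rf\| .$$

Integrating with respect to the Stieltjes measure of $\mu$ on $(0,\infty)$ gives

$$\mathcal P_{\mu_b}(\phi f)=\mu(0)\|\phi f\|^2+\int\|\Pi_{r+b}(\phi f)\|^2d\mu(r)\le\mu(0)\|f\|^2+\int\|\Pi_rf\|^2d\mu(r)=\mathcal P_\mu(f).\qquad\square$$

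Proof of Theorem 3.1:
The norm defining $w_D$ is no larger than the one defining $G_\lambda$, so $w_D-G_\lambda$ is nonnegative definite. This gives the lower bound.

Let $\phi$ be the window of Lemma A.1(1) centered at $x$, with $\delta=\delta(x)$ and $b=\delta^{-1}\operatorname{arsinh}\sqrt{S(0)/\lambda}$. Then $\cosh^2(b\delta)=1+1/m(0)$, so $(1+m(0))\phi^2\le1_D+m(0)$ everywhere. By Lemma 4.1 with $\mu=m-m(0)$, followed by (3),

$$\begin{aligned}\int_Df^2+\mathcal P_m(f)&=\int\big(1_D+m(0)\big)f^2+\mathcal P_{m-m(0)}(f)\\&\ge\|\phi f\|^2+\mathcal P_{m_b}(\phi f)\ \ge\ \frac{f(x)^2}{N(m_b)} .\end{aligned}$$

Thus $w_D(x,x)\le N(m_b)$, and (5) gives the upper bound. Inequality (6) follows from the Cauchy–Schwarz inequality for the kernel $w_D-G_\lambda$. □

### 4.2 From Integrals to Sums

Assumption 3.2 is in force for the rest of Section 4. In the next two lemmas the $o(1)$ terms are uniform over the functions involved.

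**Lemma 4.2.** *If $0\le b=O(L)$, then*

$$\Big|\int u^2\,d(F_n-F)\Big|\le o(1)\big(\|u\|^2+\mathcal P_{m_b}(u)\big).$$

Proof:
Define a seminorm by $V(u)^2=\sum_\Delta h^d\sup_{y,y'\in\Delta}|u(y)-u(y')|^2$. For $v$ with spectrum in $\{|\omega|\le r\}$, the Plancherel–Pólya inequality states that

$$\sum_\Delta h^d\sup_\Delta|v|^2\le C(1+hr)^d\|v\|^2 ,$$

with $C$ depending only on $d$. Apply it to $v$ if $hr\ge1$. Otherwise apply it to $\nabla v$ and use $\|\nabla v\|\le r\|v\|$. In both cases $V(v)^2\le C\big(hr+(hr)^d\big)\|v\|^2$.

Let $\rho$ be the measure (4) for $\mu=m_b$, and define $u_r$ by $\mathcal F(u_r)=1_{|\omega|<r}(1+m_b)\mathcal F(u)$. By Fubini's theorem,

$$u=\int u_r\,d\rho(r),\qquad\int\|u_r\|^2d\rho(r)=\|u\|^2+\mathcal P_{m_b}(u).$$

The triangle, Cauchy–Schwarz and Hölder inequalities now give

$$V(u)^2\le C\,(z^{1/d}+z)\big(\|u\|^2+\mathcal P_{m_b}(u)\big),\qquad z=h^dN(m_b).$$

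Here $z\to0$ by (5) and Assumption 3.2.

Let $\bar u$ equal, on each cell, the value of $u$ at the center of that cell. Each of $F_n$, $F$ and Lebesgue measure gives mass $O(h^d)$ to a cell, so $u-\bar u$ has norm $O(V(u))$ in all three $L^2$ spaces. Since $|\int\bar u^2d(F_n-F)|\le o(1)\|\bar u\|^2$, the lemma follows. □

**Lemma 4.3.** *Let $Q\Subset Q^*$ be fixed cubes and let $f\in\mathcal H$.*

1. *If $p\ge p_*>0$ on $Q^*$, then*

$$p_*\int_Qf^2\le(1+o(1))\|f\|_n^2,\qquad \sup_{y\in Q}w(y,y)\le\frac{1+o(1)}{p_*}\Big(N(m/p_*)^{1/d}+CL\Big)^d .$$

2. *If $Q$ contains the supports of $F_n$ and $F$, then*

$$\|f\|_n^2\le\int f^2dF+\mathcal P_m(f)+o(1)\Big(\int_{Q^*}f^2+\mathcal P_m(f)\Big).$$

Proof:
Take the window $\phi$ of Lemma A.1(2) with $\eta=\lambda$. Its spectrum lies in a ball of radius $b=O(L)$. The function $u=\phi f$ satisfies $|u|\le|f|$ everywhere and $|u|\ge(1-\lambda)|f|$ on $Q$. Moreover,

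$$\mathcal P_{m_b}(u)\le\mathcal P_m(f),\qquad\int_{\mathbb R^d\setminus Q^*}u^2\le\lambda^2\|f\|^2\le\lambda S(0)\,\mathcal P_m(f). \tag{7}$$

1. We have $\|f\|_n^2\ge\int u^2dF_n+\mathcal P_{m_b}(u)$. Lemma 4.2 and (7) therefore give

$$p_*\|u\|^2+\mathcal P_{m_b}(u)\le(1+o(1))\|f\|_n^2 .$$

The first claim is immediate. The second follows from (3) and (5), applied to $m_b/p_*$ and $m/p_*$ respectively.

2. Start from $\int f^2dF_n\le(1-\lambda)^{-2}\int u^2dF_n$, and apply Lemma 4.2, (7) and the boundedness of $p$. □

### 4.3 Proof of the Approximation Theorem 3.4: Sufficiency

We first show that $G^x_\lambda$ concentrates near $x$. Let $\Gamma=1/(1+m/p(x))$, viewed as a function of $\omega$, and let $\rho$ be its measure in (4). The symmetric difference of a ball of radius $r$ and its translate by $\xi$ has volume at most $C|\xi|r^{d-1}$. Since $0\le\Gamma\le1$, Parseval's identity gives

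$$\begin{aligned}2p(x)^2\int G_\lambda^x(x+y)^2\big(1-\cos(\xi\cdot y)\big)dy&=\int|\Gamma(\omega+\xi)-\Gamma(\omega)|^2d\bar\omega\\&\le C|\xi|\int r^{d-1}d\rho\ \le\ C|\xi|N^{1-1/d}.\end{aligned}$$

Averaging over $|\xi|\le1$ shows that $\int_{|y-x|>\delta}(G^x_\lambda)^2=o(N)$ for each $\delta>0$. By Lemma 4.2 and the continuity of $p$ at $x$,

$$\|G_\lambda^x\|_n^2=p(x)\|G_\lambda^x\|^2+\mathcal P_m(G_\lambda^x)+o(N)=G_\lambda^x(x)+o(N).$$

The reproducing property of $w$ then yields

$$\|w(x,\cdot)-G_\lambda^x\|_n^2=w(x,x)-G_\lambda^x(x)+o(N). \tag{8}$$

The left side is nonnegative, which proves the assertion about the $\liminf$.

Now assume (c). Fix $B>0$ and put $r=BL$. If $S(r)\ge\lambda$, then $N\ge c_dr^d/2$. Otherwise $N\ge T(r)/(2\lambda)=e^{L-o(L)}$. As $B$ is arbitrary, $L=o(N^{1/d})$.

Given $0<p_*<p(x)$, choose cubes $Q\Subset Q^*$ centered at $x$ with $p\ge p_*$ on $Q^*$. Lemma 4.3(1) gives

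$$\sup_{y\in Q}w(y,y)\le(1+o(1))\int\frac{d\bar\omega}{p_*+m}\le(1+o(1))\,\frac{p(x)}{p_*}\,G_\lambda^x(x).$$

Letting $p_*\uparrow p(x)$ proves (b). The left side of (8) is then $o(N)$, which gives the last assertion of the theorem. Statement (a) follows from

$$|w(x,y)-G^x_\lambda(y)|\le w(y,y)^{1/2}\,\|w(x,\cdot)-G_\lambda^x\|_n .$$

Clearly (a) implies (b). It remains to show that (b) fails when (c) fails.

### 4.4 Proof of the Approximation Theorem 3.4: Necessity

We select sample sizes at which $S$ crosses the level $\lambda$ steeply. We then show that for these sample sizes even data filling a half-space leave an error larger than (2) predicts.

**Lemma 4.4.** *If (c) fails, there are constants $K$ and $C_0$, a subsequence of sample sizes, and radii $W\to\infty$ such that $\mu=m$ satisfies*

$$\frac1{\mu(r)}\ge\frac{e^{(W-r)/K}}{C_0}\quad(r<W),\qquad\int_{|\omega|>W}\frac{d\bar\omega}{\mu(|\omega|)}\le C_0W^{d-1}. \tag{9}$$

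Proof:
There are $\varepsilon>0$ and arbitrarily large $r_*$ with $T(r_*)\le e^{-4s_0}$, where $s_0=\varepsilon r_*$. Put

$$W(t)=\sup\{r:S(r)\ge e^{-t}\},\qquad\sup\emptyset=0 .$$

This function is nondecreasing and tends to infinity. For large $r_*$ we have $W(3s_0)\le2r_*$, since otherwise $T(r_*)\ge c_dr_*^de^{-3s_0}$.

The measure $dW$ thus has mass at most $2s_0/\varepsilon$ on $[0,3s_0]$. By the weak-type Hardy–Littlewood maximal inequality, there are $K\ge2/\varepsilon$, depending only on $\varepsilon$, and $t\in[s_0,2s_0]$ such that

$$W(t+s)-W(t-s)\le Ks\qquad(0<s\le s_0).$$

Set $W=W(t)$. Since $Ks_0\ge2r_*\ge W$, we obtain

$$e^tS(r)\ge e^{(W-r)/K}\quad(r<W),\qquad e^tS(r)\le e^{-(r-W)/K}\quad(W<r\le r_*).$$

Also $e^tT(r_*)\le1$. Choosing $n$ with $|L-t|\le1$ gives (9). □

Let $H=\{y:y_1<R\}$ with $R>0$, and let $w_H^\mu$ be the reproducing kernel for $\int_Hf^2+\mathcal P_\mu(f)$.

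**Lemma 4.5.** *There is $c>0$, depending only on $K$, $R$ and $d$, with the following property. If $\mu(0)>0$, $\mu$ satisfies (9), and $W$ is sufficiently large in terms of $K,R,d,C_0$, then*

$$w_H^\mu(0,0)\ge N(\mu)+cW^d .$$

Proof:
We use the notation $q$, $A$, $\psi$ of Lemma A.2. By that lemma it suffices to show $\int_{y_1>R}\psi^2\ge cW^d$.

Choose $\chi\in C_c^\infty(\mathbb R)$ with $0\le\chi\le1$ and $\chi=1$ on $[-R,R]$. Let $M$ be convolution in $\omega_1$ with $\zeta=\mathcal F(\chi)/2\pi$. Then $M1=1$, and $I-M$ is a contraction on $L^2$. Since $\psi$ is supported in $\{y_1\ge0\}$,

$$\int_{y_1>R}\psi^2\ge\|(1-\chi(y_1))\psi\|^2=\int\big|(I-M)e^{-A(q)}\big|^2d\bar\omega .$$

Put $q_0=q\,1_{|\omega|<W}$. The map $z\mapsto e^{-z}$ is 1-Lipschitz on the right half-plane, and $q^2\le1/\mu$. Hence

$$\int\big|e^{-A(q)}-e^{-A(q_0)}\big|^2d\bar\omega\le2\int_{|\omega|>W}q^2\,d\bar\omega\le2C_0W^{d-1}.$$

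It is therefore enough to show that $|(I-M)e^{-A(q_0)}|\ge\frac12$ on a set of measure at least a constant times $W^d$.

Write $\omega=(\omega_1,\omega')$, where $\omega'$ is absent if $d=1$. Fix $|\omega'|\le W/2$ and put $W'=\sqrt{W^2-|\omega'|^2}$. For $\omega_1>W'$, formula (11) gives $A(q_0)=i\theta(\omega_1)$ with $\theta$ real and

$$\theta'(\omega_1)=\frac1\pi\int_{-W'}^{W'}\frac{q(t,\omega')}{(\omega_1-t)^2}\,dt .$$

This derivative is positive and decreasing.

Let $0<\eta<1/8$. For $t=W'-v$ with $0\le v\le W/2$,

$$W-|(t,\omega')|\ge\frac{W'^2-t^2}{2W}\ge\frac v3 .$$

So for large $W$, (9) gives $q(t,\omega')\ge v/(12K)$ whenever $4\eta W\le v\le W/2$. On the interval $J=[W'+\eta W,\,W'+4\eta W]$ it follows that

$$\theta'\ge\frac1\pi\int_{4\eta W}^{W/2}\frac{v}{12K\,(2v)^2}\,dv=\frac{\log(1/(8\eta))}{48\pi K}=:\tau .$$

Van der Corput's lemma states that $|\int e^{-i\theta}|\le3/\tau$ over any interval on which $\theta'$ is monotone and at least $\tau$. Integration by parts then gives

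$$\Big|\int_J\zeta(\omega_1-t)e^{-i\theta(t)}dt\Big|\le\frac3\tau\big(\|\zeta\|_\infty+\|\zeta'\|_{L^1}\big).$$

Fix $\eta=\eta(K,R)$ so small that the right side is at most $\frac14$.

Let $\omega_1$ lie in the middle third of $J$. Since $|e^{-A(q_0)}|\le1$, the rest of the convolution is bounded by $\int_{|t|\ge\eta W}|\zeta|$, which is at most $\frac14$ for large $W$. Thus $|Me^{-A(q_0)}|\le\frac12$ at $(\omega_1,\omega')$, while $|e^{-A(q_0)}|=1$ there. These points form a set of measure proportional to $\eta W^d$. □

End of the proof of Theorem 3.4:
Suppose that (c) fails, and work along the subsequence of Lemma 4.4. Take $x=0$, and choose $Q\Subset Q^*\subset H$ with $Q$ containing the supports of all $F_n$ and of $F$.

Fix $\varepsilon>0$ and let $p^*=(1+\varepsilon)p(0)$. Since $p$ is bounded and continuous at $0$, Lemma A.1(1) provides a window $\phi$ with $\phi(0)=1$ and $\phi^2p\le p^*$, whose bandwidth $b$ does not depend on $n$. The weight $\mu=m_{-b}/p^*$ satisfies (9) with $W-b$ in place of $W$, the same $K$, and another $C_0$.

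Let $f=w_H^\mu(0,\cdot)$ and $u=\phi f$. Since $(m_{-b})_b\ge m$, Lemma 4.1 gives $\mathcal P_m(u)\le p^*\mathcal P_\mu(f)$. Also $\int u^2dF\le p^*\int_Hf^2$ and $\int_{Q^*}u^2\le\int_Hf^2$. By Lemma 4.3(2),

$$\|u\|_n^2\le(p^*+o(1))\,w_H^\mu(0,0).$$

Lemma 4.5 now gives

$$w(0,0)\ge\frac{u(0)^2}{\|u\|_n^2}\ge(1-o(1))\,\frac{N(\mu)+cW^d}{p^*}.$$

By (5), $N(\mu)/p^*\ge(1-o(1))\,G^0_\lambda(0)/(1+\varepsilon)$. By (9), $G_\lambda^0(0)\le(c_d/p(0)+o(1))W^d$. Therefore

$$\limsup\frac{w(0,0)}{G_\lambda^0(0)}\ge\frac{1+c/c_d}{1+\varepsilon}.$$

The constant $c$ does not depend on $\varepsilon$, so (b) fails. □

### 4.5 Proof of the Exponential Spectrum Theorem 3.6

We compare Kriging with regression on the functions $\cos j\vartheta$, where $\vartheta$ and $\beta$ are given by Lemma A.3 for a parameter $a$ close to $\ell$. Localizing by a peaked polynomial is a standard device for Christoffel functions (see Máté, Nevai and Totik, 1991). Deducing the sine kernel from its diagonal follows an idea of Lubinsky (2009).

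*Upper bound.* Let $a<\ell$, $\varepsilon>0$ and $\|f\|_n\le1$. All estimates in this step are uniform in $f$. Since $\int Se^{a|\omega|}d\omega<\infty$, the function $f$ is analytic and bounded by $Ce^{L/2}$ on the strip $|\operatorname{Im}z|<a/2$. By Lemma A.3 there is a cosine polynomial $P$ of degree $J=\lceil(1+\varepsilon)L/\beta\rceil$ with

$$f=P(\vartheta)+O(e^{-\varepsilon L/2})\quad\text{on }[0,1].$$

Here $N\sim L/(\pi\ell)$, so Lemma 4.3(1) gives $f(y)^2\le w(y,y)=O(L)$ on each compact subset of $(0,1)$. By Chebyshev's growth bound, an algebraic polynomial of degree $J$ bounded by one on $[-1+\delta,1-\delta]$ is bounded by $e^{C\sqrt\delta J}$ on $[-1,1]$, for $\delta\le\frac12$. Apply this to $P$ as a polynomial in $\cos\vartheta$. Since $\delta$ is arbitrary, $\sup|P|\le e^{o(L)}$.

Let $\vartheta_0=\vartheta(x)$, $J'=\lceil\varepsilon L/\beta\rceil$ and $E(t)=\big(\frac{1+\cos(t-\vartheta_0)}2\big)^{J'}$. The Cauchy–Schwarz inequality for the Fourier coefficients of $PE$ gives

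$$P(\vartheta_0)^2\le\frac{2(J+J')+1}{2\pi}\int_{-\pi}^{\pi}P^2E^2\,dt .$$

Let $Q\Subset Q^*\subset(0,1)$ be intervals centered at $x$. Outside $\vartheta(Q)$ the factor $E$ is exponentially small in $L$, so that part of the integral is $o(1)$. By Lemma 4.3(1) the remaining part is at most $\sup_Q\vartheta'/\inf_{Q^*}p+o(1)$. Recall that $\vartheta'=\beta\gamma_a/a$. Shrinking $Q^*$ and letting $\varepsilon\downarrow0$ and $a\uparrow\ell$, we obtain

$$\limsup\frac{w(x,x)}L\le\frac{\Omega}{\pi p(x)},\qquad\Omega=\frac{\gamma_\ell(x)}{\ell}. \tag{10}$$

*Lower bound and shape.* Now let $a>\ell$, $0<\varepsilon<1$ and $J=\lfloor(1-\varepsilon)L/\beta\rfloor$. Define

$$f(y)=\frac{\vartheta'(x)}{\pi p(x)}\,e^{-\varepsilon L(y-x)^2/a^2}\Big(1+2\sum_{j=1}^J\cos j\vartheta(x)\,\cos j\vartheta(y)\Big).$$

This function is analytic on $|\operatorname{Im}y|<a/2$, where $|\cos j\vartheta|\le e^{(1-\varepsilon)L/2}$. For $\ell<a'<a$ we have $1/S\le Ce^{a'|\omega|}$. Parseval's identity on the lines $\operatorname{Im}y=\pm a'/2$ gives

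$$\mathcal P_m(f)\le C\lambda\sum_\pm\int|f(y\pm ia'/2)|^2dy\le CL^2e^{-\varepsilon L/2}\to0 .$$

The bracket in the definition of $f$ is the average of the Dirichlet kernel of order $J$ at $\vartheta(y)-\vartheta(x)$ and at $\vartheta(y)+\vartheta(x)$. Hence $|f(y)|\le C\min(L,|y-x|^{-1})$ on $[0,1]$, and, locally uniformly in $v$,

$$\frac{f(x+v/L)}L\to\frac{\sin\Omega'v}{\pi p(x)v},\qquad\Omega'=(1-\varepsilon)\frac{\gamma_a(x)}{a}.$$

Dominated convergence gives $\int f^2dF\sim L\Omega'/(\pi p(x))\sim f(x)$.

Choose $Q^*$ slightly larger than $Q=[0,1]$. On $Q^*\setminus Q$ the imaginary part of $\vartheta$ is then so small that the Gaussian factor forces $f\to0$ uniformly. Lemma 4.3(2) yields $\|f\|_n^2\le f(x)+o(L)$, and so

$$0\le\|w(x,\cdot)-f\|_n^2\le w(x,x)-\frac{L\Omega'}{\pi p(x)}+o(L).$$

Combine this with (10) and with $w(y,y)=O(L)$. Uniformly for $y$ in a compact subset of $(0,1)$,

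$$|w(x,y)-f(y)|\le CL\big(|\Omega-\Omega'|^{1/2}+o(1)\big),$$

with $C$ independent of $a$ and $\varepsilon$. On the same set, $f(y)$ differs from $\sin(L\Omega(y-x))/(\pi p(x)(y-x))$ by at most $CL(|\Omega-\Omega'|+o(1))$. Let $\varepsilon\downarrow0$ and $a\downarrow\ell$. Since $L=\log n+O(1)$ and $G_\lambda^x(x)\sim L/(\pi\ell p(x))$, both assertions follow. □

## 5 Extensions/Discussion

- **Some shape condition on $S$ is needed.** Take $D=(0,1)$ and the triangular covariance $\max(1-|y|/2,0)$, a familiar source of anomalies in Kriging (Stein, 1999). Its spectral density $(1-\cos2\omega)/\omega^2$ satisfies (c), and averaging over the period gives $N\sim(\sqrt2/\pi)\lambda^{-1/2}$. On $D$, the kernel $w_D$ depends only on lags up to one. At those lags the covariance agrees with a smoothly tapered convex one whose spectral density is asymptotic to $\omega^{-2}$. The lower bound in Theorem 3.1 does not use monotonicity, so $w_D(x,x)\ge(\frac12-o(1))\lambda^{-1/2}$. Since $\frac12>\sqrt2/\pi$, statement (b) fails.

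- **Covariances that change with $n$.** Theorem 3.1 is nonasymptotic, so it applies when the range or the smoothness varies with the sample size.

- **Open cases.** When (c) fails, we have identified the correct kernel only on an interval and for an exact exponential rate. We have not studied the bias for an individual fixed function $g$.

## A Complex Analysis

The first window below is the continuous form of the Chebyshev window of Dolph (1946).

**Lemma A.1.**

1. *For $b,\delta>0$, the function*

$$\phi(y)=\frac{\cos\big(b\sqrt{|y|^2-\delta^2}\big)}{\cosh(b\delta)}$$

*has spectrum in $\{|\omega|\le b\}$. It satisfies $\phi(0)=1$ and $|\phi|\le1$, and $|\phi|\le1/\cosh(b\delta)$ for $|y|\ge\delta$.*

2. *Let $Q\Subset Q^*$ be cubes. For $0<\eta<\frac12$ there is a function $0\le\phi\le1$ with $\phi\ge1-\eta$ on $Q$, $\phi\le\eta$ outside $Q^*$, and spectrum in $\{|\omega|\le C\log(1/\eta)\}$. The constant depends only on the cubes.*

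Proof:

1. The bounds are immediate. The function is entire, bounded on $\mathbb R^d$, and $O(e^{b|z|})$ on $\mathbb C^d$. The Paley–Wiener–Schwartz theorem gives the spectrum.

2. Choose $\delta>0$ so that the $2\delta$-enlargement of $Q$ in the maximum norm lies in $Q^*$. Convolve the indicator of the $\delta$-enlargement with the probability density proportional to $\prod_i\big(\sin(2y_i/\delta)/y_i\big)^{2j}$. This density has spectrum in a ball of radius $4j\sqrt d/\delta$, and its mass outside $[-\delta,\delta]^d$ is at most $C\sqrt j\,4^{-j}$. Take $j$ of order $\log(1/\eta)$. □

For a real even $q\in L^2(\mathbb R^d)$, put $A(q)=\mathcal F\big(2\cdot1_{y_1>0}\,\mathcal F^{-1}(q)\big)$. Then $\|A(q)\|=\sqrt2\,\|q\|$ and

$$A(q)(\omega)=q(\omega)-\frac i\pi\,\mathrm{p.v.}\!\int\frac{q(t,\omega')}{\omega_1-t}\,dt . \tag{11}$$

The next lemma is the classical solution of the fixed-lag smoothing problem (Wiener, 1949), written for a half-space.

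**Lemma A.2.** *Let $\mu(0)>0$ and $\int d\bar\omega/\mu<\infty$, and put $q=\frac12\log(1+1/\mu)$. There is a real $\psi\in L^2$, supported in $\{y_1\ge0\}$, with $\mathcal F(\psi)=1-e^{-A(q)}$. For $H=\{y_1<R\}$ with $R>0$,*

$$w_H^\mu(0,0)=N(\mu)+\int_{y_1>R}\psi(y)^2dy .$$

Proof:
For almost every $\omega'$, the function $A(q)$ extends analytically to $\operatorname{Im}\omega_1<0$. Its real part there is the Poisson integral of $q$, which lies between $0$ and $\sup q$. Thus $e^{\pm A(q)}$ are bounded and analytic in this half-plane, and $|1-e^{-A(q)}|\le|A(q)|$. The Paley–Wiener theorem gives the existence and support of $\psi$. It is real because $A(q)(-\omega)=\overline{A(q)(\omega)}$.

Let $\Theta$ and $B$ be the operators on $L^2$ with multipliers $e^{-A(q)}$ and $1/\mu$, and let $P$ be multiplication by $1_H$. The same analyticity gives $P\Theta^{\pm1}=P\Theta^{\pm1}P$. Since $I+B=\Theta^{-1}(\Theta^{-1})^*$, it follows that on $L^2(H)$

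$$(I+PBP)^{-1}=P\Theta^*P\Theta P .$$

Let $\iota$ be restriction to $H$, mapping the space with squared norm $\mathcal P_\mu$ into $L^2(H)$. Then $\iota\iota^*=PBP$. The operator on $L^2(H)$ with kernel $w_H^\mu$ is

$$\iota(I+\iota^*\iota)^{-1}\iota^*=I-(I+PBP)^{-1}=P(I-\Theta^*\Theta)P+P\Theta^*(I-P)\Theta P .$$

The operator $I-\Theta^*\Theta$ has multiplier $1/(1+\mu)$. The last term has kernel $\int_{z_1>R}\psi(z-x)\psi(z-y)\,dz$. All these kernels are continuous, so we may set $x=y=0$. □

**Lemma A.3.** *For $a>0$ let $\vartheta(z)=(\beta/a)\int_0^z\gamma_a$, with $\beta>0$ chosen so that $\vartheta(1)=\pi$. Then $\cos\vartheta$ extends analytically to the strip $|\operatorname{Im}z|<a/2$, and $|\cos j\vartheta|\le e^{j\beta/2}$ there for all integers $j\ge0$. If $f$ is analytic with $|f|\le M$ on this strip, then on $[0,1]$*

$$f=\sum_{j\ge0}f_j\cos j\vartheta,\qquad|f_j|\le2Me^{-j\beta/2}.$$

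Proof:
The map $\zeta=e^{2\pi z/a}$ sends $\{0<\operatorname{Im}z<a/2\}$ onto the upper half-plane. In this variable $d\vartheta$ is a constant multiple of

$$\frac{d\zeta}{\sqrt{\zeta(\zeta-1)(e^{2\pi/a}-\zeta)}} .$$

By the Schwarz–Christoffel formula, $\vartheta$ maps $\{0<\operatorname{Im}z<a/2\}$ conformally onto a rectangle. The interval $[0,1]$ goes to the base $[0,\pi]$, and the rest of the real axis goes to the vertical sides.

To find the height, integrate along $\operatorname{Re}z=\frac12$. With $\alpha=\pi/(2a)$, Gauss's integral formula for the arithmetic–geometric mean gives

$$\frac\beta\pi\int_0^{\pi/2}\frac{\operatorname{AGM}(\cosh\alpha,\sinh\alpha)\,dv}{\sqrt{\sinh^2\alpha\,\cos^2v+\cosh^2\alpha\,\sin^2v}}=\frac\beta2 .$$

Hence $\cos\vartheta$ is real on the real axis. By reflection it maps the whole strip conformally onto the interior of the ellipse with foci $\pm1$ whose semiaxes sum to $e^{\beta/2}$. The bound on $\cos j\vartheta$ follows from the height of the rectangle. The expansion is Bernstein's theorem: a function analytic and bounded by $M$ inside this ellipse has Chebyshev coefficients bounded by $2Me^{-j\beta/2}$ (Trefethen, 2013, Theorem 8.1). □

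## References

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proc. IRE* 34, 335–348.

Furrer, E. M., Nychka, D. W. and Piret, C. An asymptotic framework for Kriging under the Matérn covariance model. Manuscript, National Center for Atmospheric Research.

Lubinsky, D. S. (2009). A new approach to universality limits involving orthogonal polynomials. *Ann. of Math.* 170, 915–939.

Máté, A., Nevai, P. and Totik, V. (1991). Szegő's extremum problem on the unit circle. *Ann. of Math.* 134, 433–453.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* 23, 1175–1197.

Pauwels, E., Bach, F. and Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. *Advances in Neural Information Processing Systems* 31. arXiv:1805.07943.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12, 898–916.

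Sollich, P. and Williams, C. K. I. (2005). Using the equivalent kernel to understand Gaussian process regression. *Advances in Neural Information Processing Systems* 17.

Stein, M. L. (1999). *Interpolation of Spatial Data: Some Theory for Kriging.* Springer.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice.* SIAM.

Widom, H. (1964). Asymptotic behavior of the eigenvalues of certain integral equations. II. *Arch. Rational Mech. Anal.* 17, 215–229.

Wiener, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series.* MIT Press and Wiley.
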